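\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}

\title{The Sample Complexity of Personalized\\ Multi-Distribution Learning with Few Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized multi-distribution learning, each of $k$ distributions may receive its own classifier, whose error may exceed by at most $\eps$ the best worst-case error in a class of VC dimension $d$.
We ask how many distinct deterministic classifiers this takes.
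For fixed $\eps<1/4$ with $1/\eps$ not a power of two, exactly $\lfloor\log_2(1/\eps)\rfloor$ are necessary and sufficient to learn from $(d+k)k^{o(1)}$ samples, if they may lie outside the class.
With a fixed number $r\le\log_2(1/\eps)-2$ of classifiers and large $d$ and $k$, the sample complexity at constant confidence is $\Theta(\eps^{-2}dk^{1/r})$, up to an additive $O(\eps^{-2}k\ln k)$.
If the classifiers must belong to the class, then $\log_2k$ of them attain $O(\eps^{-2}(d\ln k+k\ln(k/\delta)))$ samples, and for $\eps\le1/8$ it takes $\Omega(\ln k/\ln\ln k)$ of them to come within a $\mathrm{polylog}(k)$ factor of this bound.
\end{abstract}

\section{Introduction}

A learner that serves many populations can reconcile their conflicting demands in two ways. It can randomize its predictions, or it can deploy different models to different populations.
\emph{Multi-distribution learning} (MDL) \cite{BHPQ17,HJZ22} lets us compare the two.
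There are $k\ge2$ unknown distributions $D_1,\dots,D_k$ on $\cX\times\{0,1\}$ and a class $\cH\subseteq\{0,1\}^{\cX}$ of VC dimension at most $d$. The benchmark is
\[
\opt:=\inf_{h\in\cH}\max_{i\in[k]}\cL_i(h),\qquad\text{where }\ \cL_i(h):=\Pr_{(x,y)\sim D_i}[h(x)\ne y].
\]
Awasthi, Haghtalab and Zhao \cite{AHZ23} conjectured that $O(\eps^{-2}(d\ln k+k\ln(k/\delta)))$ samples suffice to reach error $\opt+\eps$ on every distribution with probability $1-\delta$.
They came close to this bound with a \emph{personalized} algorithm that uses both devices, returning $\lceil\log k\rceil$ randomized hypotheses.
It is now known that randomization alone suffices, up to logarithmic factors \cite{ZZC24} (see also \cite{Pen24}).
We determine how much personalization is needed when predictions must be deterministic.

\paragraph{Problem Statement.}
At each step the learner picks an index $i\in[k]$, based on what it has seen and on its own coins, and receives an independent example from $D_i$.

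\begin{definition}[Learning with $r$ models]
An \emph{$r$-model learner} returns deterministic classifiers $f_1,\dots,f_r:\cX\to\{0,1\}$ and an assignment $\pi:[k]\to[r]$.
Its \emph{loss} is $\max_i\cL_i(f_{\pi(i)})$.
It is \emph{proper} if $f_1,\dots,f_r$ always lie in $\cH$.
Let $m_r(d,k,\eps)$ be the least $m$ such that every class of VC dimension at most $d$ has an $r$-model learner that, on any $k$ distributions, draws at most $m$ samples and has loss at most $\opt+\eps$ with probability at least $3/4$.
\end{definition}

A single model can be learned by taking $O(\eps^{-2}(d+\ln k))$ samples from every distribution, which gives up all benefit of collaboration.
Our main result describes how further models recover this benefit. The exponent of $k$ first falls like $1/r$, and then drops to zero at a point that we locate exactly.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1/4)$ such that $1/\eps$ is not a power of two, and let $r^*=\lfloor\log_2(1/\eps)\rfloor$.
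There is $c>0$ such that, for all sufficiently large $k$ and all $d\ge k$,
\[
m_r(d,k,\eps)=
\begin{cases}
\Theta(dk^{1/r})&\text{if } 1\le r\le r^*-2,\\
\Omega(dk^{c})&\text{if } r=r^*-1,\\
O(d\ln k)&\text{if } r\ge r^*.
\end{cases}
\]
Here $c$ and the implied constants depend only on $\eps$.
\end{theorem}

Table~\ref{tab:bounds} lists the underlying bounds, which do not need $d\ge k$.
With $r=\lfloor\log_2k\rfloor$, Row 4 improves Row 1 to the bound conjectured in \cite{AHZ23}, in the personalized setting and with proper models.
Row 6 shows that this number of proper models can be cut by at most a factor $O(\ln\ln k)$ if only a $\mathrm{polylog}(k)$ factor more data is allowed.
For fixed $r$, Rows 4 and 5 match up to a constant, apart from a factor $\ln k$ in the additive term.

\begin{table}[htbp]
\centering\small
\caption{Samples needed for error $\opt+\eps$ at constant confidence. The lower bounds assume that $d$ and $k$ are large enough in terms of $r$ (and of $\eps$, in Row 8). Subscripts show what a constant depends on. Row 1 omits doubly logarithmic factors.}
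\label{tab:bounds}
\begin{tabular}{llll}
\toprule
&\textbf{Bound}&\textbf{Output and assumption}&\textbf{Citation}\\
\midrule
1.&$O(\eps^{-2}\ln k\,(d\ln(dk/\eps)+k\ln k))$&$\lceil\log k\rceil$ randomized models&\cite{AHZ23}\\
2.&$\eps^{-2}(d+k)\,\mathrm{polylog}(d,k,1/\eps)$&one randomized model&\cite{ZZC24}\\
3.&$\Omega(\eps^{-2}dk)$&one proper model&\cite{ZZC24}\\
\midrule
4.&$O(\eps^{-2}(rdk^{1/r}+k\ln k))$&$r\le\log_2k$ proper models&Theorem~\ref{thm:upper}\\
5.&$\Omega(\eps^{-2}(4^{-r}dk^{1/r}+k))$&$r$ models, $\eps\le2^{-r-2}$&Theorem~\ref{thm:lower}\\
6.&$\Omega(\eps^{-2}dk^{1/r})$&$r$ proper models, $\eps\le1/8$&Theorem~\ref{thm:lower}\\
7.&$O_{r,\eps}((d+k)\ln k)$&$r\ge2$ models, $\eps>2^{-r-1}$&Theorem~\ref{thm:curve}\\
8.&$dk^{\Omega_{r,\eps}(1)}$&$r$ models, $\eps<2^{-r-1}$&Theorem~\ref{thm:curve}\\
\bottomrule
\end{tabular}
\end{table}

Rows 7 and 8 come from an exact error curve.
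For fixed $r\ge2$, the infimum of the losses that $r$ models can guarantee from $(d+k)k^{o(1)}$ samples, on instances with $\opt\le\eta$, is
\begin{equation}\label{eq:psi}
\psi_r(\eta):=\min\Big\{\frac12,\ \frac{\eta}{1-2^{-r}}\Big\}.
\end{equation}
This also settles the relaxed guarantee $(1+\alpha)\opt+\eps$, which \cite{AHZ23} obtain with a randomized hypothesis.
For fixed $\alpha\in(0,1)$ and small enough fixed $\eps$, meeting it from $(d+k)k^{o(1)}$ samples takes exactly $\lceil\log_2(1+1/\alpha)\rceil$ deterministic models.

\paragraph{Applications and Earlier Work.}
In collaborative learning, $r$ is the number of models that a consortium must validate and maintain.
In min-max fairness, it is the number of different decision rules to which groups are subjected.
In both, a randomized rule can be unacceptable because it treats identical cases differently.

The closest earlier results concern a single model.
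One deterministic classifier can be learned with logarithmic overhead if $\opt=0$, or if an approximation factor slightly above two is tolerated \cite{NZ18}.
Zhang, Zhan, Chen, Du and Lee \cite{ZZC24} proved the proper lower bound in Row 3, which Row 6 extends.
Larsen, Montasser and Zhivotovskiy \cite{LMZ24} showed that finding one deterministic classifier is computationally hard, and left its sample complexity open. That question is the case $r=1$ of Row 5, while our subject is $r\ge2$.
They also showed that on finite domains one classifier suffices when all distributions share the law of $y$ given $x$. Our lower bounds for improper models therefore use conflicting labels.

Personalized learning has also been studied under bounded label noise \cite{HSJ26} and with several labeling functions \cite{DQ24}.
A trade-off of the form $dk^{\Theta(1/r)}$ appears in \cite{HMQ25}, where $r$ counts rounds of sampling in the realizable setting. Our lower bounds allow unlimited adaptivity.

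\section{Overview of Our Approach}

\paragraph{Peeling.}
The personalized algorithms of \cite{BHPQ17,AHZ23} repeatedly serve half of the remaining distributions.
We keep this outline and change the inner step.
Suppose that $O(\eps^{-2}(d/u+\ln k))$ samples are drawn from each distribution. Then no hypothesis has its error underestimated by more than $\eps$ on $u$ of them at once.
So the empirical min-max hypothesis serves all but fewer than $u$ distributions, and no game dynamics are needed.
Shrinking the remaining set by a factor $k^{1/r}$ per model gives Row 4.

\paragraph{Binary digits.}
Round the prediction probabilities of a randomized hypothesis to $r$ binary digits, and treat each digit as a classifier.
The rounded hypothesis is a weighted average of these classifiers, so on every distribution one of them does at least as well as it does.
This gives Row 7.
The lower bound behind \eqref{eq:psi} says that no sample-efficient learner improves on this rounding, except by using the two constant classifiers.

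\subsection{Sources of Hardness}

\paragraph{Hiding the best hypothesis.}
Our instances have $N$ candidate hypotheses. Each distribution penalizes a few candidates, and it also has a part whose labels look like noise.
On the distributions that penalize the true candidate, this noise is correlated with a hidden parity, and knowing the parity offsets the penalty.
Testing any one distribution for a parity takes $\Omega(d)$ samples.
A learner that cannot afford enough tests must serve all distributions as if there were no parity.

\paragraph{Defeating $r$ arbitrary models at once.}
It remains to find, for any $r$ classifiers, one distribution that is bad for all of them.
The difficulty is that examples which penalize one improper classifier can reward another.
We place the classifiers in an order in which rewards flow in only one direction, and weight the penalties by powers of two. This is the familiar device for writing a decision list as a threshold function.
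It takes $\binom Nr$ distributions and gives Row 5.

\paragraph{From personalization to randomization.}
For the exact threshold we include mixtures of $r+1$ distributions in the instance.
By the minimax and Carath\'eodory theorems, $r$ personalized models are then hardly better than one fixed mixture of those models. (Similar convexity arguments occur in min-max-min robust optimization \cite{BK17}.)
The prediction probabilities of a mixture lie in a symmetric set of at most $2^r$ values, so they miss an interval.
We exploit this gap with pairs of sets that differ in one pivotal element, an idea borrowed from the analysis of $(2+\eps)$-SAT \cite{AGH17}.

\section{Remaining Open Problems}

\paragraph{The last step.}
Theorem~\ref{thm:main} leaves the exponent undetermined for one value of $r$. Rows 7 and 8 also leave out the boundary case $\eps=2^{-r-1}$.
\begin{problem}
What is the exponent of $k$ in $m_r(d,k,\eps)$ when $2^{-r-2}<\eps\le2^{-r-1}$?
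\end{problem}

\paragraph{High accuracy.}
Rows 4 and 5 differ by a factor $r4^r$, which matters when $\eps$ shrinks with $k$.
For $\eps=1/k$, they place the number of models needed for a $\mathrm{polylog}(k)$ overhead between $\Omega(\sqrt{\ln k})$ and $O(\ln k/\ln\ln k)$.
\begin{problem}
Can the factor $4^{-r}$ in Row 5 be replaced by $1/\mathrm{poly}(r)$?
\end{problem}

\appendix
\section{Omitted Proofs}

Throughout, $R:=2^r-1$, $[j]:=\{1,\dots,j\}$ and $[0]:=\emptyset$.
The upper bounds make the usual measurability assumptions. The lower bounds use finite domains.

\paragraph{Known results.}
We need uniform convergence for examples that are not identically distributed.
The standard proof, by symmetrization, chaining and bounded differences \cite{BLM13}, uses only independence.

\begin{lemma}\label{lem:vc}
There is a universal constant $C_0$ such that, for independent examples $(x_t,y_t)_{t\le n}$, with probability at least $1-\delta$ every $h\in\cH$ satisfies
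\[
\frac1n\sum_{t=1}^n\big(\Pr[h(x_t)\ne y_t]-\ind[h(x_t)\ne y_t]\big)\le C_0\sqrt{\frac{d+\ln(1/\delta)}{n}}.
\]
\end{lemma}

We also use the randomized learner from Row 2 of Table 1 in \cite{AHZ23}.

\begin{lemma}[\cite{AHZ23}]\label{lem:rand}
For each $\gamma>0$, some learner draws $O_\gamma((d+k)\ln k)$ samples and, with probability at least $7/8$, returns a randomized hypothesis whose expected error on every $D_i$ is at most $\opt+\gamma$.
\end{lemma}

\paragraph{Templates.}
Our main lower bounds share one statistical argument.
Fix a finite set $\cX_0$ and \emph{candidates} $g_1,\dots,g_N:\cX_0\to\{0,1\}$.
A \emph{template} $T=(Q,w,J)$ consists of a noise mass $w\in[0,1]$, a measure $Q$ of mass $1-w$ on $\cX_0\times\{0,1\}$, and a set $J\subseteq[N]$.
The \emph{nominal error} of a classifier $f$ on $T$ is
\[
\Lambda_T(f):=Q\big(\{(x,y):f(x)\ne y\}\big)+w/2.
\]
We call $T$ \emph{$(\eta,\rho,u)$-admissible} if $|J|\le u$ and
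\[
\Lambda_T(g_j)\le\eta+\frac{\rho w}{2}\,\ind[j\in J]\qquad\text{for all } j\in[N].
\]

\begin{lemma}\label{lem:plant}
Let $\rho\in(0,1]$, let $n,u$ be positive integers, and let $N\ge4u$.
Consider a family of at most $k$ templates, each $(\eta,\rho,u)$-admissible.
Suppose that for all $f_1,\dots,f_r:\cX_0\to\{0,1\}$, some template $T$ in the family has $\min_b\Lambda_T(f_b)>\tau$.

Then there is a class of VC dimension at most $n+\mathrm{VC}(\{g_1,\dots,g_N\})$ with the following property.
For every $r$-model learner drawing at most $nN/(32u\rho^2)$ samples, there are $k$ distributions with $\opt\le\eta$ on which its loss exceeds $\tau$ with probability at least $1/3$.
For proper learners, the assumption is needed only for $f_1,\dots,f_r\in\{g_1,\dots,g_N\}$.
\end{lemma}

\begin{proof}
List the templates as $T_i=(Q_i,w_i,J_i)$, $i\in[k]$, with repetitions if necessary.
The domain is the disjoint union of $\cX_0$ and $\mathbb F_2^n$.
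For $j\in[N]$ and $\theta\in\mathbb F_2^n$, let $h_{j,\theta}$ equal $g_j$ on $\cX_0$ and $\langle\theta,\cdot\rangle$ on $\mathbb F_2^n$.
A shattered set meets each part of the domain in a shattered set, which gives the bound on the VC dimension.

Let $U$ be uniform on $\mathbb F_2^n\times\{0,1\}$, and let $P_\theta$ have density $1+\rho(-1)^{y+\langle\theta,x\rangle}$ with respect to $U$.
The \emph{null instance} is $D_i=Q_i+w_iU$.
The \emph{$(j,\theta)$-instance} replaces $U$ by $P_\theta$ in those $D_i$ with $j\in J_i$.
Since $h_{j,\theta}$ has error $(1-\rho)/2$ on $P_\theta$, admissibility gives $\opt\le\eta$ in this instance.
Moreover, if $j\notin J_i$, then $\cL_i(f)=\Lambda_{T_i}(f)$ for every classifier $f$.

Fix a learner that draws $m\le nN/(32u\rho^2)$ samples, and put $m_0=\lfloor n/(8\rho^2)\rfloor$.
For a given $j$, we may generate the examples in $\mathbb F_2^n$ of all $D_i$ with $j\in J_i$ by reading one shared i.i.d.\ stream.
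Let $E_j$ be the event that at most $m_0$ items of this stream are read, and that the output satisfies $\min_b\Lambda_{T_i}(f_b)>\tau$ for some $i$ with $j\notin J_i$.

Run the learner on the null instance, and choose $j$ uniformly and independently of the run.
By assumption, some $i$ has $\min_b\Lambda_{T_i}(f_b)>\tau$. For the first such $i$, we have $j\in J_i$ with probability at most $u/N\le1/4$.
The expected number of items read from the stream is at most $um/N<(m_0+1)/4$. So more than $m_0$ are read with probability at most $1/4$.
Hence some $j$ has $\Pr[E_j]\ge1/2$ under the null instance. Fix this $j$.

The event $E_j$ is determined by the first $m_0$ items of the stream, together with independent randomness whose law is the same in the null instance and in every $(j,\theta)$-instance.
We compare the laws of these items by the second moment method \cite{IS03}.
The densities of $P_\theta$ and $P_{\theta'}$ have inner product $1+\rho^2\ind[\theta=\theta']$ in $L^2(U)$. For uniform $\theta$, this gives
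\[
\chi^2\big(\mathbb E_\theta P_\theta^{m_0}\,\big\|\,U^{m_0}\big)
=2^{-n}\big((1+\rho^2)^{m_0}-1\big)
\le2^{-n}(e^{n/8}-1)\le\frac n8e^{-n/2}\le\frac1{4e}<\frac19 .
\]
The total variation distance is at most $\frac12\sqrt{\chi^2}\le1/6$.
So for some $\theta$, the event $E_j$ has probability at least $1/3$ in the $(j,\theta)$-instance.
On this event the loss exceeds $\tau$, whatever the assignment.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper} (Row 4 of Table~\ref{tab:bounds})}

\begin{algorithm}[htbp]
\caption{Personalization with $r$ proper models.}
\label{alg:peel}
\begin{algorithmic}
\STATE \textbf{Input:} Class $\cH$, sample access to $D_1,\dots,D_k$, parameters $r,\eps,\delta$;
\STATE Set $A_1=[k]$, $s=k^{1/r}$ and $\xi=\eps/5$;
\FOR{$t=1,\dots,r$, while $A_t\ne\emptyset$}
\STATE Set $u_t=\lceil|A_t|/s\rceil$ and $n_t=\lceil C\eps^{-2}(d/u_t+\ln(k/\delta))\rceil$;
\STATE Draw two independent samples of size $n_t$ from each $D_i$, $i\in A_t$, with empirical errors $\widehat\cL_i$ and $\widetilde\cL_i$;
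\STATE Let $f_t\in\cH$ minimize $\max_{i\in A_t}\widehat\cL_i$, and let $\lambda_t$ be the minimum value;
\STATE Set $A_{t+1}=\{i\in A_t:\widetilde\cL_i(f_t)>\lambda_t+2\xi\}$, and $\pi(i)=t$ for $i\in A_t\setminus A_{t+1}$;
\STATE If $|A_{t+1}|\ge u_t$, give up and return $f_t$ for all distributions;
\ENDFOR
\STATE Return the models $f_t$ and the assignment $\pi$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $1\le r\le\log_2k$ and $\eps,\delta\in(0,1/2]$.
For a large enough universal constant $C$, Algorithm~\ref{alg:peel} is a proper $r$-model learner that draws $O(\eps^{-2}(rdk^{1/r}+k\ln(k/\delta)))$ samples and has loss at most $\opt+\eps$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Unless the algorithm gives up, $|A_{t+1}|\le u_t-1<|A_t|/s$.
Since $s^r=k$, every distribution is then assigned within $r$ rounds.
Since $s\ge2$, the rounds that are executed satisfy $\sum_t|A_t|\le2k$.
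Together with $|A_t|/u_t\le s$, this bounds the number of samples, $2\sum_t|A_t|n_t$, as claimed.

Fix $h^*\in\cH$ with $\max_i\cL_i(h^*)\le\opt+\xi$.
Given the earlier rounds, each of the following fails in round $t$ with probability at most $\delta/(3r)$.
\begin{enumerate}
\item[(i)] For all $B\subseteq A_t$ with $|B|=u_t$ and all $h\in\cH$, we have $\frac1{u_t}\sum_{i\in B}(\cL_i(h)-\widehat\cL_i(h))\le\xi$.
\item[(ii)] For all $i\in A_t$, we have $\widehat\cL_i(h^*)\le\cL_i(h^*)+\xi$.
\item[(iii)] For all $i\in A_t$, we have $|\widetilde\cL_i(f_t)-\cL_i(f_t)|\le\xi$.
\end{enumerate}
For (i), apply Lemma~\ref{lem:vc} to the $u_tn_t\ge C\eps^{-2}(d+u_t\ln(k/\delta))$ examples indexed by $B$, with failure probability $\delta/(3rk^{u_t})$. Then take a union bound over the at most $k^{u_t}$ sets $B$.
Items (ii) and (iii) follow from Hoeffding's inequality and a union bound.

Suppose that all three hold in every round.
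By (iii), each $i\in A_{t+1}$ has $\cL_i(f_t)>\lambda_t+\xi\ge\widehat\cL_i(f_t)+\xi$.
By (i), there are fewer than $u_t$ such indices, so the algorithm does not give up.
By (ii), $\lambda_t\le\opt+2\xi$.
By (iii) again, each $i$ assigned in round $t$ has $\cL_i(f_t)\le\lambda_t+3\xi\le\opt+\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} (Rows 5 and 6 of Table~\ref{tab:bounds})}

\begin{theorem}\label{thm:lower}
Let $r\ge1$ and $k\ge16^r$.
\begin{enumerate}
\item[(a)] If $d\ge2$ and $\eps\le2^{-r-2}$, then
$m_r(d,k,\eps)\ge\eps^{-2}\max\{2^{-13}\,4^{-r}(d-1)k^{1/r},\ 2^{-7}k\}$.
\item[(b)] If $d\ge2+2\log_2r$ and $\eps\le1/8$, then for some class of VC dimension at most $d$, every proper $r$-model learner with loss at most $\opt+\eps$ with probability at least $3/4$ needs $2^{-14}\eps^{-2}dk^{1/r}$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=\lfloor rk^{1/r}/e\rfloor$. Then $\binom Nr\le(eN/r)^r\le k$ and $N\ge rk^{1/r}/4\ge4r$.
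In both parts we use one template for each $r$-element set $J\subseteq[N]$.
With $u=r$, the sample bound in Lemma~\ref{lem:plant} is at least
\begin{equation}\label{eq:bound}
nk^{1/r}/(128\rho^2).
\end{equation}

\emph{Part (a), first term.}
Let $\cX_0=\{x_*,x_1,\dots,x_{N-1}\}$, with candidates $g_j(x_*)=0$ and $g_j(x_t)=\ind[t<j]$. These have VC dimension one.
For every classifier $f$, adopt the convention $f(x_0)=1$ and $f(x_N)=0$, and define
\[
\Delta_j(f):=f(x_{j-1})-f(x_j)\in\{-1,0,1\},\qquad j\in[N].
\]
Note that $\Delta_j(g_l)=\ind[j=l]$.
Let $K_j$ be the measure with unit masses on $(x_{j-1},0)$ and $(x_j,1)$.
For $j\in\{1,N\}$, one of these two points is not in $\cX_0$. We replace that example by unit masses on both $(x_*,0)$ and $(x_*,1)$.
In all cases $K_j$ has mass at most $3$, and $f$ errs on mass exactly $1+\Delta_j(f)$.

Set
\[
\beta=\min\Big\{2\eps,\frac1{4R+1}\Big\},\qquad w=1-3R\beta,\qquad\rho=\frac{2^r\beta}{w},\qquad\eta=R\beta+\frac w2 .
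\]
Since $4R+1<2^{r+2}\le1/\eps$, we have $\beta>\eps$.
Also $w\ge2^r/(4R+1)\ge\max\{1/4,\,2^r\beta\}$, so $\rho\le\min\{1,\,2^{r+3}\eps\}$.

For $J=\{j_1<\dots<j_r\}$, let $Q_J$ be $\beta\sum_{b=1}^r2^{b-1}K_{j_b}$, with mass added on $(x_*,0)$ to bring the total to $3R\beta$.
The template $T_J=(Q_J,w,J)$ satisfies
\begin{equation}\label{eq:tri}
\Lambda_{T_J}(f)\ge\eta+\beta\sum_{b=1}^r2^{b-1}\Delta_{j_b}(f),
\end{equation}
with equality if $f(x_*)=0$.
Since $2^{r-1}\beta=\rho w/2$, it is $(\eta,\rho,r)$-admissible.

For a classifier $f$, let $\ell(f)$ be the least $j\in[N]$ such that $f(x_t)=0$ for all $t$ with $j\le t\le N$.
Then $\Delta_{\ell(f)}(f)=1$, and $\Delta_j(f)=0$ for all $j>\ell(f)$.
Given $f_1,\dots,f_r$, choose an $r$-element set $J$ that contains $\ell(f_1),\dots,\ell(f_r)$.
If $f$ is one of these classifiers and $\ell(f)=j_b$, then the sum in \eqref{eq:tri} is at least
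\[
2^{b-1}-\sum_{a=1}^{b-1}2^{a-1}=1 .
\]
So all $r$ classifiers have nominal error at least $\eta+\beta>\eta+\eps$ on $T_J$.
Lemma~\ref{lem:plant} with $\tau=\eta+\eps$ and $n=d-1$ now gives the first term, by \eqref{eq:bound}.

\emph{Part (a), second term.}
Take a one-point domain with its two classifiers. Let $\mathbb P_0$ be the law of a run with $m$ samples when all labels are fair coins.
Under $\mathbb P_0$, some index $i$ is sampled at most $m/k$ times in expectation. For this $i$, some label $y$ is predicted by $f_{\pi(i)}$ with probability at most $1/2$.
Let $\mathbb P_1$ be the law of the run when $D_i$ alone is changed to give $y$ probability $1/2+2\eps$.
In this instance $\opt=1/2$, so a successful learner predicts $y$ at $i$ with probability at least $3/4$.
Pinsker's inequality, the chain rule and $\eps\le1/8$ give
\[
\frac18\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le-\frac m{2k}\ln(1-16\eps^2)\le\frac{16\eps^2m}{k}.
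\]

\emph{Part (b).}
Let $\cX_0$ consist of $x_*$ and one point $x_J$ for each $r$-element set $J$. Put $g_j(x_*)=0$ and $g_j(x_J)=\ind[j\in J]$.
Each point is labeled $1$ by at most $r$ candidates, so their VC dimension is at most $1+\lfloor\log_2r\rfloor$.
Let $Q_J$ put mass $2\eps$ on $(x_J,0)$ and mass $1/2-2\eps$ on $(x_*,0)$, and let $T_J=(Q_J,1/2,J)$.
Then $\Lambda_{T_J}(g_j)=1/4+2\eps\ind[j\in J]$, so $T_J$ is $(1/4,8\eps,r)$-admissible.
Any $r$ candidates have their indices in a common set $J$, and so have nominal error above $1/4+\eps$ on $T_J$.
Apply Lemma~\ref{lem:plant} and \eqref{eq:bound} with $\tau=1/4+\eps$ and $n=d-1-\lfloor\log_2r\rfloor\ge d/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:curve} (Rows 7 and 8 of Table~\ref{tab:bounds})}

Recall $\psi_r$ from \eqref{eq:psi}, and let $\eta_r:=\frac12-2^{-r-1}$.
Then $\psi_r(\eta)=(1+1/R)\eta$ for $\eta\le\eta_r$, and $\psi_r(\eta)=1/2$ for $\eta\ge\eta_r$.

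\begin{theorem}\label{thm:curve}
Fix $r\ge1$ and $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] If $r\ge2$, then every class of VC dimension at most $d$ has an $r$-model learner that draws $O_{r,\gamma}((d+k)\ln k)$ samples and has loss at most $\psi_r(\opt)+\gamma$ with probability at least $3/4$.
\item[(b)] Let $\eta\in(0,1]$ and $v=\lceil1/\gamma\rceil$, and let $d$ and $k$ be large enough in terms of $r$ and $\gamma$.
For some class of VC dimension at most $d$, the following holds. Every $r$-model learner that has loss at most $\psi_r(\eta)-\gamma$ with probability at least $3/4$ whenever $\opt\le\eta$ needs $\Omega_{r,\gamma}(dk^{1/((r+1)v)})$ samples.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part (a)]
Run the learner of Lemma~\ref{lem:rand} with accuracy $\gamma/4$. Let $g(x)$ be the probability that its output predicts $1$ at $x$.
The integer $z(x)=\min\{\lfloor2^rg(x)\rfloor,R\}$ satisfies
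\[
z(x)\le2^rg(x),\qquad R-z(x)\le2^r(1-g(x)).
\]
Write $z(x)=\sum_{b=1}^r2^{b-1}f_b(x)$ with $f_b(x)\in\{0,1\}$.
Apply the first inequality to examples labeled $0$ and the second to examples labeled $1$. When the learner succeeds, we get for every $i$
\[
\min_b\cL_i(f_b)\le\sum_{b=1}^r\frac{2^{b-1}}R\cL_i(f_b)\le\frac{2^r}R\Big(\opt+\frac\gamma4\Big)\le\frac{\opt}{1-2^{-r}}+\frac\gamma2 .
\]
On every distribution, one of the two constant classifiers has error at most $1/2$.
So one of the lists $(f_1,\dots,f_r)$ and $(0,1)$ has an assignment with loss at most $\psi_r(\opt)+\gamma/2$.

With $O(\gamma^{-2}k\ln(kr))$ fresh samples, we can estimate the errors of all $r+2$ classifiers on all distributions to within $\gamma/4$, with probability at least $7/8$.
Return the list and assignment with the least estimated loss. This adds at most $\gamma/2$ to the loss.
\end{proof}

\begin{proof}[Proof of part (b)]
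We may assume $\eta\le\eta_r$, since lowering $\eta$ to $\eta_r$ does not change $\psi_r(\eta)$.
Write $\psi=\psi_r(\eta)=(1+1/R)\eta$. Since $\psi\le1/2$,
\begin{equation}\label{eq:slack}
1-2\eta\ge2\eta/R .
\end{equation}

Let $\cX_0$ be the family of sets $[j]\cup J$ with $0\le j\le N$, $J\subseteq[N]$ and $|J|\le v$, where $N$ is chosen below.
The candidates are $g_l(S)=\ind[l\in S]$ for $l\in[N]$.
Consider any $p$ points of $\cX_0$. Their prefixes $[j]$ cut $[N]$ into at most $p+1$ intervals, and their sets $J$ contain at most $pv$ indices in total.
So the candidates realize at most $p(v+1)+1$ patterns on these points. This is less than $2^p$ for $p=v+3$, so their VC dimension is at most $v+2$.

We use three kinds of \emph{basic templates}. In each, all mass of $Q$ not otherwise specified is placed on $([N],1)$, where no candidate errs.
\begin{itemize}
\item The \emph{anchor} has $w=2\eta$ and $J=\emptyset$.
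\item For each $J\subseteq[N]$ with $|J|<v$, the \emph{switch} $(Q,2\eta,J)$ puts mass $\beta:=\min\{\eta,1-2\eta\}$ on the example $(J,0)$.
\item For each sequence $j_1>\dots>j_v$ in $[N]$, the \emph{pivot} has $w=0$ and $J=\emptyset$. For every $t\in[v]$ it puts mass $\eta/(v+1)$ on each of $(S_t\cup\{j_t\},0)$ and $(S_t,1)$, where $S_t=[j_t-1]\cup\{j_1,\dots,j_{t-1}\}$.
\end{itemize}
All of these are $(\eta,1,v)$-admissible.
Indeed, $g_l$ has nominal error $\eta$ on the anchor. On a switch it has nominal error $\eta+\beta\ind[l\in J]$, and $\beta\le w/2$.
On a pivot, it errs on exactly $1+\ind[l=j_t]$ of the two examples with index $t$. So it errs on at most $v+1$ of the $2v$ examples, and its nominal error is at most $\eta$.

\begin{fact}\label{fact:mix}
For all classifiers $f_1,\dots,f_r$ on $\cX_0$ and every probability vector $(p_1,\dots,p_r)$, some basic template $T$ has $\sum_bp_b\Lambda_T(f_b)\ge\frac v{v+1}\psi$.
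\end{fact}

\begin{proof}
Let $\bar f=\sum_bp_bf_b$, and call $\sum_bp_b\Lambda_T(f_b)$ the \emph{value} of $T$.
An example $(S,0)$ contributes $\bar f(S)$ times its mass to the value, and $(S,1)$ contributes $1-\bar f(S)$ times its mass.
Put $\sigma=\bar f([N])$.
If $\sigma\le1/2$, the anchor has value at least $\eta+(1-2\eta)/2=1/2\ge\psi$. So assume $\sigma>1/2$.

The function $\bar f$ takes its values in the set $\Sigma$ of subset sums of $(p_1,\dots,p_r)$.
This set has at most $R+1$ elements, is symmetric about $1/2$, and contains $\sigma$ and $1-\sigma$.
Hence it has consecutive elements $a<a'$ in $[1-\sigma,\sigma]$ with
\[
a'-a\ge(2\sigma-1)/R .
\]
Replacing $(a,a')$ by $(1-a',1-a)$ if necessary, we may assume $a'>1/2$.
Call $S\in\cX_0$ \emph{high} if $\bar f(S)\ge a'$. Then $[N]$ is high, and every set that is not high has $\bar f(S)\le a$.

Suppose that some $J$ with $|J|<v$ is high. Its switch has value at least $\eta+\beta a'$.
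If $r\ge2$, then $\beta\ge2\eta/R$ by \eqref{eq:slack} and $R\ge3$.
If $r=1$, then $\beta=\eta$ and $a'=1$.
In both cases the value is at least $\eta+\eta/R=\psi$.

Otherwise we construct a pivot. Put $j_0=N+1$ and $J_0=\emptyset$.
We maintain the invariant that $[j_t-1]\cup J_t$ is high, which holds for $t=0$.
For $t=1,\dots,v$, let $j_t$ be the least $j\ge0$ such that $[j]\cup J_{t-1}$ is high, and put $J_t=J_{t-1}\cup\{j_t\}$.
The invariant gives $j_t<j_{t-1}$. We have $j_t\ge1$ because $|J_{t-1}|<v$, so that $J_{t-1}$ is not high.
The invariant is preserved because $[j_t-1]\cup J_t=[j_t]\cup J_{t-1}$.

By construction, $S_t\cup\{j_t\}$ is high and $S_t$ is not.
The pivot puts mass at least $1-2\eta$ on $([N],1)$. By \eqref{eq:slack}, its value is at least
\[
\frac{v\eta}{v+1}\Big(1+\frac{2\sigma-1}R\Big)+\frac{2\eta}R(1-\sigma)
\ \ge\ \frac{v\eta}{v+1}\Big(1+\frac1R\Big)=\frac v{v+1}\psi .\qedhere
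\]
\end{proof}

Let $M=\lceil2(r+1)/\gamma\rceil$.
Our final family consists of all convex combinations of at most $r+1$ basic templates whose weights are multiples of $1/M$.
A combination averages the measures $Q$ and the masses $w$, and takes the union of the sets $J$.
Nominal errors are averaged as well, so every combination is $(\eta,1,(r+1)v)$-admissible.

Fix any $f_1,\dots,f_r$.
By Fact~\ref{fact:mix} and the minimax theorem, there is a distribution $q$ over basic templates with $\mathbb E_{T\sim q}\Lambda_T(f_b)\ge\frac v{v+1}\psi$ for every $b$.
Apply Carath\'eodory's theorem to the vectors $(\Lambda_T(f_b))_{b\le r}\in\mathbb R^r$. It lets us assume that $q$ is supported on at most $r+1$ templates.
Round each weight up or down to a multiple of $1/M$, keeping the sum equal to one.
Since nominal errors lie in $[0,1]$ and $\psi\le1/2$, this gives a member $T$ of the final family with
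\[
\min_b\Lambda_T(f_b)\ge\psi-\frac1{2(v+1)}-\frac{r+1}M>\psi-\gamma .
\]

There are at most $3N^v$ basic templates, so the final family has at most $(3(M+1)N^v)^{r+1}$ members.
Let $N$ be the largest integer for which this number is at most $k$.
For large $k$, we have $N=\Omega_{r,\gamma}(k^{1/((r+1)v)})$ and $N\ge4(r+1)v$.
Lemma~\ref{lem:plant} with $\rho=1$, $u=(r+1)v$, $\tau=\psi-\gamma$ and $n=d-v-2\ge d/2$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The maximum of $\psi_r(\eta)-\eta$ is $2^{-r-1}$, attained at $\eta=\eta_r$.
If $r\ge2$ and $\eps>2^{-r-1}$, then Theorem~\ref{thm:curve}(a) with $\gamma=\eps-2^{-r-1}$ gives Row 7.
If $\eps<2^{-r-1}$, put $\gamma=2^{-r-1}-\eps$.
Whenever $\opt\le\eta_r$, we have $\opt+\eps\le\psi_r(\eta_r)-\gamma$, so Theorem~\ref{thm:curve}(b) gives Row 8.

Under the assumptions of Theorem~\ref{thm:main}, we have $r^*\ge2$ and $2^{-r^*-1}<\eps<2^{-r^*}$.
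Row 7 applies to $r^*$, and $m_r$ is nonincreasing in $r$, which proves the third case.
Row 8 applies to $r^*-1$, which proves the second.
If $r\le r^*-2$, then $\eps\le2^{-r-2}$. The first case follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}(a), because $k\ln k\le rdk^{1/r}$ when $d\ge k$.
\end{proof}

The claim about the guarantee $(1+\alpha)\opt+\eps$ with $\alpha\in(0,1)$ follows in the same way.
If $2^r\ge1+1/\alpha$, then $r\ge2$ and $\psi_r(\eta)\le(1+\alpha)\eta$ for all $\eta$, so Theorem~\ref{thm:curve}(a) applies with $\gamma=\eps$.
If $2^r<1+1/\alpha$, then $\gamma:=\psi_r(\eta_r)-(1+\alpha)\eta_r-\eps$ is positive for small enough $\eps$, so Theorem~\ref{thm:curve}(b) applies with $\eta=\eta_r$.

\end{document}
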